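# A randomized method of sublinear cost in the Kantorovich number for regular systems of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F:\mathbb R^d\to\mathbb R^d$ have a Lipschitz derivative whose inverse is bounded on the whole level set of the starting point. Damped Newton methods reach the region of quadratic convergence with $O(h)$ evaluations, where $h$ is the Kantorovich number. We prove that, for every fixed $d\ge2$, a randomized method does so with an expected number of evaluations of order $h^{1-2^{1-d}}$, up to logarithmic factors. For $d=2$ the exponent $1/2$ is optimal. If the inverse is bounded only along the Newton path, no power of $h$ can be saved. If $d=2$ and the inverse is bounded everywhere, $O(h^{2/5})$ evaluations suffice deterministically, and the exponent cannot be lowered below $1/4$.

*Keywords:* Systems of nonlinear equations; Damped Newton method; Nonlinear elimination; Evaluation complexity

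*AMS classification:* 65H10; 65Y20

## 1. Introduction

A semilocal convergence theorem for an equation $F(x)=0$ asks for some regularity of the operator and for a good starting point. Little regularity is needed. Ezquerro and Hernández [7] proved that the inverse-free Jarratt-type method of Argyros et al. [3], although of order four, converges under the smoothness condition used for Newton's method,

$$\|F'(x)-F'(y)\|\le K\|x-y\|. \tag{1}$$

The restriction on the starting point remains. If $\|F'(x_0)^{-1}\|\le a$ and $\|F(x_0)\|\le\beta$, their theorem applies when the Kantorovich number

$$h=a^2K\beta$$

is less than $0.300637\ldots$. Here we ask how many evaluations it takes to remove this restriction when (1) is still the only smoothness assumption.

Let $F:\mathbb R^d\to\mathbb R^d$ satisfy (1) on $\mathbb R^d$. When $h$ is large, $F'$ must be assumed invertible beyond $x_0$. Three hypotheses are customary. In increasing order of strength, they are

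$$\|F'(x)^{-1}\|\le a\quad\text{on a Newton path from }x_0, \tag{2}$$

$$\|F'(x)^{-1}\|\le a\quad\text{whenever }\|F(x)\|\le\beta, \tag{3}$$

$$\|F'(x)^{-1}\|\le a\quad\text{for all }x\in\mathbb R^d. \tag{4}$$

A Newton path is a continuous curve with $x(0)=x_0$ and $F(x(t))=(1-t)F(x_0)$ for $0\le t\le1$. The task is to find a point such that

$$a^2K\|F(x)\|\le1. \tag{5}$$

Under (3), two Newton steps from such a point reduce the left side to at most $1/8$, and then the theorem of [7] applies. An *evaluation* supplies $F$ and $F'$ at one point, and no other work is counted.

Continuation under (2), and damped or regularized Newton methods under (3), reach (5) with $O(h)$ evaluations (see [6, 12–14]). Yudin and Gasnikov [16] have recently given lower bounds for Gauss–Newton methods, using one equation in many unknowns. For stationary points in low dimension, descent methods can be outperformed by cutting the domain [5, 10, 15, 17]. In our problem, however, sampling a cutting hypersurface at the natural spacing takes about $h^{(d-1)/2}$ evaluations, which gains nothing if $d\ge3$. As far as we know, no bound of order smaller than $h$ was available under (3), or even under (4), for any $d\ge3$.

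Our main result is that, under (3), a power of $h$ can be saved in every fixed dimension. We also prove lower bounds that separate the three hypotheses in the plane. The table omits logarithmic factors and constants depending on $d$. All its lower bounds hold for randomized methods.

| Hypothesis | Lower bound | Upper bound |
|---|---|---|
| (2), $d\ge2$ | $h$ | $h$ (classical) |
| (3), $d=2$ | $h^{1/2}$ | $h^{1/2}$ (randomized) |
| (3), $d\ge3$ | $h^{1/2}$ | $h^{1-2^{1-d}}$ (randomized) |
| (4), $d=2$ | $h^{1/4}$ | $h^{2/5}$ (deterministic) |

We have not closed the gaps in the last two rows. The constants are large, and we make no claim of practical efficiency.

The main proof rests on an alternative. Where $F'$ has large singular values, the corresponding unknowns can be eliminated in a large neighbourhood, and a path can be followed quickly by solving smaller systems. If a randomly translated path is nevertheless slow, then $|\det F'|^{-1}$ is large on average along it. Points of smaller residual then fill a large volume, and sampling finds one. Nonlinear elimination is classical (see [11]), and the combination of sampling with descent goes back to Aldous [2]. The new step is the estimate that links them through the determinant (Lemma 2.5).

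Norms are Euclidean or spectral. The open and closed balls with centre $x$ and radius $r$ are written $B(x,r)$ and $\overline B(x,r)$.

## 2. A convergence theorem

**Theorem 2.1.** *For each $d\ge2$ there are constants $C,p$ and a randomized method with the following property. Let $F:\mathbb R^d\to\mathbb R^d$ satisfy (1) and (3), let $\|F(x_0)\|\le\beta$, and suppose that $h=a^2K\beta\ge3$. Given $x_0,a,K,\beta$, the method always stops at a point satisfying (5), and its expected number of evaluations is at most*

$$C\,h^{1-2^{1-d}}(\ln h)^p .$$

*From that point Newton's method converges quadratically to a solution of $F(x)=0$.*

Replacing $F(x)$ by $a^2KF(x/(aK))$, we may take $a=K=1$ and $\beta=h$. A Newton step from a point of residual $r\le1$ then has length at most $r$ and gives residual at most $r^2/2$. This proves the last assertion.

For the rest we use induction on the dimension, with a slightly stronger statement. Put

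$$q_j=2^{j-1}-1,\qquad \alpha_j=\frac{q_j}{q_j+1}=1-2^{1-j},\qquad R(h)=32h\ln h .$$

Note that $q_{j+1}=2q_j+1$. For $h\ge3$, call $(F,x_0)$ an *$h$-problem* if

- $F:\overline B(x_0,R(h))\to\mathbb R^d$ has a $1$-Lipschitz derivative;
- $\|F(x_0)\|\le h$;
- $\|F'(x)^{-1}\|\le1$ at each point of the ball where $\|F(x)\|\le h$.

To *solve* it is to find a point of the ball with $\|F(x)\|\le1$, evaluating only in the ball. An evaluation may return approximations $\hat F(x)$ and $\hat F'(x)$ with errors of norm at most $\delta=\delta_d=4^{-d}/10<0.01$.

We write $L=\ln h$. The notation $X\lesssim Y$ means $X\le CL^pY$, with $C,p$ depending only on $d$. We shall prove:

$(\mathrm P_d)$ *There is a method that always solves an $h$-problem in dimension $d$, with expected cost $\lesssim h^{\alpha_d}$.*

Fix $d\ge2$ and assume $(\mathrm P_j)$ for $2\le j<d$. For $d=2$ nothing is assumed. In the following lemmas $(F,x_0)$ is an $h$-problem.

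**Lemma 2.2.** *Let $\|F(x)-y\|\le r$ and $\|y\|+r\le h$, and let $\overline B(x,2r)$ lie in the domain. While $b=\hat F(x)-y$ has norm greater than $1/2$, replace $x$ by $x+s$, where*

$$s=-\hat F'(x)^{-1}b/(2\|b\|).$$

*Each of these damped steps has length at most $0.51$ and lowers $\|F(x)-y\|$ by at least $1/3$.*

**Proof.** We have $\|s\|\le1/(2-2\delta)\le0.51$ and

$$\|F(x+s)-y\|\le\|b\|-\tfrac12+\delta+\delta\|s\|+\tfrac12\|s\|^2\le\|F(x)-y\|-\tfrac13 .\qquad\square$$

Next we eliminate the directions in which $F'$ is large. Fix a point $\bar x$, a target $y$ and an index $0\le j<d$. Let $\hat\sigma_1\le\dots\le\hat\sigma_d$ be the singular values of $\hat F'(\bar x)$. Use its singular vectors as bases, with origin at $\bar x$, and write

$$x=(u,w),\qquad F-y=(F_1,F_2),\qquad \hat F'(\bar x)=\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2),$$

where the first block corresponds to the $j$ smallest singular values. For $j=0$ that block is absent.

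**Lemma 2.3.** *Suppose that $\rho\ge1$, that $\overline B(\bar x,2\rho)$ lies in the domain, and that*

$$\hat\sigma_{j+1}\ge10\rho,\qquad \|\Sigma_2^{-1}F_2(0,0)\|\le\rho/2. \tag{6}$$

*For $\|u\|\le\rho$, the equation $F_2(u,w)=0$ has exactly one solution $w=\varphi(u)$ with $\|w\|\le\rho$. The map $f(u)=F_1(u,\varphi(u))$ has the following properties.*

(i) *The derivative $f'$ is $2$-Lipschitz, $\|f'-\Sigma_1\|\le2\rho$, and $\|f(0)\|\le1.5\,\|F(\bar x)-y\|$.*

(ii) *If $\|y\|+\|f(u)\|\le h$, then $\|f'(u)^{-1}\|\le1$.*

(iii) *With $O(\ln 2\rho)$ evaluations one obtains $f(u)$ and $f'(u)$ with errors at most $2\delta$, and a point $x=(u,w)$ with $\|w\|\le\rho$ and $\|F(x)-y\|\le\|f(u)\|+2\delta$.*

*The second condition in (6) follows from the first if $F=y$ somewhere in $\overline B(\bar x,\rho/4)$.*

**Proof.** On the cylinder $\|u\|,\|w\|\le\rho$, the exact and computed Jacobians lie in the convex set

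$$\mathcal J=\{J:\|J-\Sigma\|\le1.5\rho\},$$

because $\sqrt2\rho+2\delta\le1.5\rho$. Hence $T(u,w)=w-\Sigma_2^{-1}F_2(u,w)$ is $0.15$-Lipschitz there. A solution of $F=y$ in $\overline B(\bar x,\rho/4)$ gives $\|T(0,0)\|\le1.15\rho/4$, which proves the last assertion.

By (6), $\|T\|\le0.72\rho$ on the cylinder. The contraction principle gives $\varphi$, with $\|\varphi'\|\le0.18$ and $\|\varphi(0)\|\le\|F(\bar x)-y\|/(8.5\rho)$. Since $\|J_{12}\|\le1.5\rho$, the bound for $f(0)$ follows.

The derivative $f'(u)$ is the Schur complement $S(J)=J_{11}-J_{12}J_{22}^{-1}J_{21}$ of the Jacobian at $(u,\varphi(u))$. On $\mathcal J$, both $J_{12}J_{22}^{-1}$ and $J_{22}^{-1}J_{21}$ have norm at most $0.18$. Thus $\|S-\Sigma_1\|\le2\rho$. Moreover,

$$dS=\begin{pmatrix}I&-J_{12}J_{22}^{-1}\end{pmatrix}dJ\begin{pmatrix}I\\-J_{22}^{-1}J_{21}\end{pmatrix},$$

so $S$ is $1.04$-Lipschitz on $\mathcal J$. This proves (i). Part (ii) holds because $S^{-1}$ is a diagonal block of $J^{-1}$.

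For (iii), iterate $w_{m+1}=w_m-\Sigma_2^{-1}\hat F_2(u,w_m)$ from $w_0=0$. The iterates remain in the cylinder, and

$$\|w_{m+1}-\varphi(u)\|\le0.15\,\|w_m-\varphi(u)\|+\delta/(10\rho).$$

After $O(\ln2\rho)$ steps, both $w_m$ and $w_{m+1}$ are within $\delta/(5\rho)$ of $\varphi(u)$. At $x=(u,w_{m+1})$ we then have

$$\|F_1(x)-f(u)\|\le0.3\delta,\qquad \|F_2(x)\|\le\delta+1.5\rho\,\|w_{m+1}-w_m\|\le1.6\delta .$$

Finally, $\|S(\hat F'(x))-f'(u)\|\le1.04(\delta+\delta/5)\le2\delta$. $\square$

For $h\le10^{10}$, Lemma 2.2 solves the problem at bounded cost. In the next two lemmas $h>10^{10}$. We shall use the interpolation inequality

$$\|F((1-t)x+tx')-(1-t)F(x)-tF(x')\|\le\tfrac18\|x-x'\|^2,\qquad0\le t\le1. \tag{7}$$

**Lemma 2.4.** *Let $\|F(\bar x)\|<h$, and let $\overline B(\bar x,4h)$ lie in the domain. There is a $C^1$ map $G:B(0,h)\to B(\bar x,2h)$ with $F\circ G=\mathrm{id}$, $G(F(\bar x))=\bar x$ and $\|G'\|\le1$. Furthermore, if*

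$$\|y\|\le0.95h,\qquad\|F(x)-y\|\le1,\qquad\|x-G(y)\|\le\sqrt h/4,$$

*then $\|x-G(y)\|\le1$.*

**Proof.** Solve $\xi'=F'(\xi)^{-1}(y-F(\bar x))$ with $\xi(0)=\bar x$. Along the solution, $F(\xi(t))=(1-t)F(\bar x)+ty$ and $\|\xi'\|<2h$. It therefore exists on $[0,1]$. The map $G(y)=\xi(1)$ is a continuous right inverse of $F$. By the inverse function theorem it is $C^1$, it has an open image, and $\|G'\|\le1$.

For the second assertion, (7) shows that $\|F\|\le0.95h+1+h/128<h$ on the segment from $G(y)$ to $x$. The points $\xi$ of this segment with $G(F(\xi))=\xi$ form a nonempty, closed and relatively open set. Hence $x=G(F(x))$, and $\|x-G(y)\|\le\|F(x)-y\|\le1$. $\square$

Let $\Lambda\ge1$ be the largest power of two not exceeding $\sqrt h/(1000L)$.

**Lemma 2.5.** *Let $\bar x$ and $G$ be as in Lemma 2.4. Let $y(t)$, $0\le t\le\ell$, be a unit-speed segment in $\overline B(0,0.95h)$, where $\ell\le h$ is a multiple of $\Lambda$. Suppose that $\|F(\bar x)-y(0)\|\le1$, and put $x(t)=G(y(t))$. There is a procedure that always returns a point $x$ with $\|F(x)-y(\ell)\|\le1$ and $\|x-x(\ell)\|\le1$, at expected cost*

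$$\lesssim h^{\alpha_d}+h\left(\frac1h\int_0^\ell\frac{dt}{|\det F'(x(t))|}\right)^{1/q_d}. \tag{8}$$

**Proof.** Let $1\le\sigma_1(t)\le\dots\le\sigma_d(t)$ be the singular values of $F'(x(t))$. They are Lipschitz functions, and

$$|\sigma_j'|\le\|x'\|\le1/\sigma_1\le1\quad\text{almost everywhere}. \tag{9}$$

Put $D_j=1/(\sigma_1\cdots\sigma_j)$ and $N=10^5L$.

We say that $t$ is *reached* when we hold a point $x$ with $\|F(x)-y(t)\|\le1$ and $\|x-x(t)\|\le1$. Initially $0$ is reached. A *dyadic interval* is an interval $[i\lambda,(i+1)\lambda)\subset[0,\ell)$ with $i$ an integer and $\lambda\in\{1,2,4,\dots,\Lambda\}$. Its left end is denoted by $t_J$.

*Step 1: crossing one interval.* Let $J$ be dyadic of length $\lambda$, and suppose that $t_J$ is reached at a point, again called $\bar x$. Put $y=y(t_J+\lambda)$ and $x^+=x(t_J+\lambda)$. Then $\|F(\bar x)-y\|\le2\lambda$ and $\|\bar x-x^+\|\le2\lambda$.

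We describe several *attempts* to reach $t_J+\lambda$. An attempt is abandoned if an instruction cannot be carried out, or if it calls for a point outside $\overline B(\bar x,\sqrt h/5)$. It succeeds if it produces a point of that ball with $\|\hat F-y\|\le3/4$. Since $\sqrt h/5+2\Lambda\le\sqrt h/4$, Lemma 2.4 shows that every successful attempt reaches $t_J+\lambda$. Under the conditions stated below, the choice of $\Lambda$ keeps each attempt inside the permitted ball.

(a) If $\lambda=1$, Lemma 2.2 succeeds at bounded cost.

(b) Put $\rho=\min\{\hat\sigma_2/10,8\Lambda\}$. If $\hat\sigma_1\ge10\rho$, apply Lemma 2.3(iii) with $j=0$. Otherwise take $j=1$ and apply bisection to $f$ on $[-\rho,\rho]$, oriented by the computed sign of $f'$. Stop when the computed value of $|f|$ is at most $1/4$. We claim that this attempt succeeds at cost $\lesssim1$ whenever

$$\int_JD_2\,dt\le10^{-4}. \tag{10}$$

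By (9), $|(\ln\sigma_2)'|\le D_2$, so $\sigma_2\le1.001\,\sigma_2(t_J)$ on $J$. Since $D_2\ge\sigma_2^{-2}$ and $\lambda\ge1$, we obtain $\sigma_2(t_J)\ge99$. Also $\hat\sigma_2\ge\sigma_2(t_J)-1.01$. Consequently $\rho\ge1$, and

$$\|x^+-\bar x\|\le1+\int_J\sigma_2D_2\,dt\le1+2\cdot10^{-4}\sigma_2(t_J)\le\hat\sigma_2/40 .$$

As this distance is also at most $2\Lambda$, it is at most $\rho/4$. Thus Lemma 2.3 applies, which settles the case $j=0$.

If $j=1$, then $f$ has a zero in $[-\rho,\rho]$ and $|f'|\le12\rho$. Hence $|f|\le24\rho^2\le h/20$ on the whole interval. Lemma 2.3(ii) gives $|f'|\ge1$ there. The signs used in the bisection are therefore correct, and it stops after $O(\ln2\rho)$ steps. Lemma 2.3(iii) supplies the required point.

(c) For each $2\le j<d$, put $\rho=R(6\lambda)/2\le96\lambda L$, and proceed if $\hat\sigma_{j+1}\ge10\rho$. This condition holds whenever

$$\sigma_{j+1}(t_J)\ge N\lambda. \tag{11}$$

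Since $\|F(\bar x)-y\|\le2\lambda$, both conditions in (6) are satisfied. By Lemma 2.3 and $\|y\|+3\lambda\le h$, the map $g(v)=2f(v/2)$ with starting point $0$ is a $6\lambda$-problem in dimension $j$. It can be evaluated with error $4\delta_d\le\delta_j$ at cost $O(L)$. We solve it by $(\mathrm P_j)$ and obtain $u$ with $\|f(u)\|\le1/2$. So the attempt succeeds, at expected cost $\lesssim\lambda^{\alpha_j}$.

Give $J$ the *price* $1$ if $\lambda=1$ or (10) holds, and the price $\lambda^{\alpha_j}$ if (11) holds. Take the least applicable price, or $+\infty$ if there is none. For $j=1$, condition (11) implies (10), and $\alpha_1=0$. Thus (11) bounds the price by $\lambda^{\alpha_j}$ for every $1\le j<d$. Let $\Phi(I)$ be the least total price of a partition of $I$ into dyadic intervals.

*Step 2: sharing the evaluations.* The prices are unknown to the procedure, so it runs the attempts simultaneously. On reaching a new point $t$, it starts all attempts for all dyadic intervals beginning at $t$. It drops those whose intervals end at or before $t$. In each round every running attempt makes one evaluation, and the procedure advances to the farthest point reached. A round costs at most $dL$ evaluations, and attempt (a) guarantees termination.

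Dyadic intervals are nested or disjoint. Hence the current point can enter a dyadic interval only at its left end. Fix a cheapest partition of $[0,\ell)$. During each round the current point lies in one of its intervals, and the attempt that realizes the price of that interval is running. The number of rounds is therefore at most the total duration of these attempts. By Step 1, the expected cost is $\lesssim\Phi([0,\ell))$.

*Step 3: a recurrence for the prices.* Write $\langle\cdot\rangle_I$ for the mean over $I$. We claim that, for $2\le j\le d$, there is $M_j\lesssim1$ such that

$$\frac{\Phi(I)}{|I|}\le\frac1{|I|}+M_j\langle D_j\rangle_I^{1/q_j} \tag{12}$$

for every dyadic $I$ on which $\sigma_j\le(2N+2)|I|$.

For $j=2$, partition $I$ into the maximal dyadic subintervals that have length one or satisfy (10). Unless the partition consists of $I$ alone, each member has a parent that violates (10). There are at most $10^4\int_ID_2$ such parents of each length. This gives (12) with $M_2=2\cdot10^4L$.

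Assume (12) for some $j<d$, and let $\sigma_{j+1}\le(2N+2)|I|$ on $I$. Partition $I$ into the maximal dyadic subintervals that have length one or satisfy (11). Let $J$ be one of them, of length $\lambda$. Then

$$\sigma_j\le\sigma_{j+1}\le(2N+2)\lambda\quad\text{on }J. \tag{13}$$

For $J=I$ this is the hypothesis. Otherwise it follows from (9) and the failure of (11) for the parent of $J$.

Put $\phi=\Phi(J)/\lambda$. The price of $J$ is at most $\lambda^{\alpha_j}$, so

$$\phi^{\,q_j+1}\le1/\lambda .$$

If $\phi\ge2/\lambda$, then (12) and (13) give

$$\phi^{\,q_j}\lesssim\langle D_j\rangle_J\lesssim\lambda\langle D_{j+1}\rangle_J .$$

Multiplying the last two inequalities, we obtain

$$\phi^{\,q_{j+1}}\lesssim\langle D_{j+1}\rangle_J. \tag{14}$$

If $\phi<2/\lambda$, then (14) still holds, because $q_{j+1}\ge j+1$ and $D_{j+1}\ge((2N+2)\lambda)^{-j-1}$ on $J$. Summing over $J$ and using Jensen's inequality proves (12) for $j+1$.

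Finally, divide $[0,\ell)$ into at most $h/\Lambda$ intervals $I$ of length $\Lambda$. If $\sigma_d(t_I)\ge N\Lambda$, then $\Phi(I)\le\Lambda^{\alpha_{d-1}}$. Otherwise (12) applies with $j=d$. By Hölder's inequality,

$$\Phi([0,\ell))\le h\Lambda^{\alpha_{d-1}-1}+M_d\,h^{1-1/q_d}\Big(\int_0^\ell D_d\,dt\Big)^{1/q_d}.$$

The first term is $\lesssim h^{(1+\alpha_{d-1})/2}=h^{\alpha_d}$, and $D_d=|\det F'|^{-1}$. This is (8). $\square$

**Proof of Theorem 2.1.** It remains to prove $(\mathrm P_d)$. For $h>10^{10}$ put

$$\eta=\frac h{100L},\qquad h'=\tfrac{15}{16}h+3\eta\le0.97h,\qquad\theta=R(h/16)+R(2\eta)+2h .$$

We have $R(h)-R(h')\ge32L(h-h')=2hL-0.96h$, while

$$\theta\le2h(L-\ln16)+0.64h+2h\le2hL-2h .$$

Therefore

$$\theta+R(h')\le R(h). \tag{15}$$

The method is defined recursively.

1. If $\|\hat F(x_0)\|\le1/2$, return $x_0$. Otherwise make one damped step with target $0$, obtaining $x_1$. Put $\bar y=\frac{15}{16}\hat F(x_1)$.
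2. Draw $n=\lceil h^{\alpha_d}\rceil$ independent uniform points of $B(x_0,\theta)$. If one of them, $x$, has $\|\hat F(x)\|\le\frac{15}{16}h+2\eta$, return the solution of the $h'$-problem $(F,x)$.
3. Otherwise solve the $(h/16)$-problem $(F-\bar y,x_1)$, obtaining $x_2$. Draw $z$ uniformly from $B(0,\eta)$ and solve the $2\eta$-problem $(F-\bar y-z,x_2)$, obtaining $x_3$.
4. Let $\ell$ be the largest multiple of $\Lambda$ not exceeding $\|\bar y\|$. Starting from $x_3$, apply Lemma 2.5 to the initial part of length $\ell$ of the segment from $\bar y+z$ to $z$. Call the result $x_4$.
5. Return the solution of the $2\eta$-problem $(F,x_4)$.

We first check that these calls are legitimate. In instruction 2 we have $\|F(x)\|\le h'$. Since $\|F(x_1)\|\le h-1/3$, we also have

$$\|\bar y\|\le\tfrac{15}{16}h,\qquad\|F(x_1)-\bar y\|\le h/16 .$$

Thus $\overline B(\bar y,h/16)$ and $\overline B(\bar y+z,2\eta)$ lie in $\overline B(0,h)$, and both problems in instruction 3 inherit the bound on the inverse. The second has initial residual at most $\eta+1\le2\eta$. The segment in instruction 4 lies in $\overline B(0,\frac{15}{16}h+\eta)\subset\overline B(0,0.95h)$, and $\|F(x_4)\|\le\eta+\Lambda+1\le2\eta$.

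The points $x_1,\dots,x_4$ and the curve $x(t)$ are within

$$R(h/16)+R(2\eta)+h+3<\theta$$

of $x_0$. By (15) and $R(h')\ge4h$, all the required balls lie in the domain. Each recursive call reduces $h$ to at most $0.97h$, and never below $3$. So the method always stops with a correct answer.

We now estimate the cost of instruction 4. Put

$$Z=\{x\in B(x_0,\theta):\|F(x)\|\le\tfrac{15}{16}h+\eta\},\qquad\nu=\frac{\operatorname{vol}Z}{\operatorname{vol}B(x_0,\theta)},$$

$$\mu(y)=\sum_{x\in Z,\ F(x)=y}|\det F'(x)|^{-1}.$$

The change of variables formula gives $\int\mu=\operatorname{vol}Z$. Every sample in $Z$ is accepted, so instruction 3 is reached with probability at most $e^{-n\nu}$.

Condition on the history before $z$ is drawn. For each $t$, the point $y(t)$ is uniform in a ball of radius $\eta$. The branch $G$ may depend on $z$, but in every case $x(t)\in Z$. Hence

$$\mathbb E\,|\det F'(x(t))|^{-1}\le\mathbb E\,\mu(y(t))\le\nu(\theta/\eta)^d\lesssim\nu .$$

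By (8) and Jensen's inequality, the contribution of instruction 4 to the expected cost is

$$\lesssim h^{\alpha_d}+h\,\nu^{1/q_d}e^{-n\nu}\le h^{\alpha_d}+h\,n^{-1/q_d}\le2h^{\alpha_d}.$$

Here we used $s^{1/q_d}e^{-s}\le1$ for $s\ge0$, and $1-\alpha_d/q_d=\alpha_d$.

The worst-case expected cost $E(h)$ therefore satisfies

$$E(h)\le C_0h^{\alpha_d}L^p+\max\{E(h'),\ E(h/16)+2E(2\eta)\}.$$

Since $\alpha_d\ge1/2$ and $2\eta\le h/50$, we have

$$0.97^{\alpha_d}<0.99,\qquad16^{-\alpha_d}+2\cdot50^{-\alpha_d}<0.99 .$$

Induction on the depth of the recursion gives $E(h)\le Ch^{\alpha_d}L^p$, provided that $C\ge100C_0$ and that $C$ covers the range $h\le10^{10}$. This proves $(\mathrm P_d)$. $\square$

The proof tolerates an error $\delta_d$ in each Jacobian. Forward differences with a sufficiently small fixed step may therefore replace $F'$, and the same bound for reaching (5) holds with exact values of $F$ alone.

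## 3. A theorem for two equations

Under (4), points with close images are themselves close. In the plane this shortens the classical subdivision by winding numbers (see [9]).

**Theorem 3.1.** *Let $F:\mathbb R^2\to\mathbb R^2$ satisfy (1) and (4), let $\|F(x_0)\|\le\beta$, and suppose that $h=a^2K\beta\ge3$. A deterministic method finds a point satisfying (5) with $O(h^{2/5})$ values of $F$ and one value of $F'$.*

**Proof.** Take $a=K=1$. By Hadamard's theorem [13], $F$ is a diffeomorphism of the plane, and $F^{-1}$ is $1$-Lipschitz. Its zero $x^*$ lies in the square of side $2h$ centred at $x_0$. We show how to pass from a square of side $r\ge1/4$ containing $x^*$ to one of side at most $0.85r$, using $O(r^{2/5})$ values.

Put $\varepsilon=r/20$. If a point with $\|F\|\le\varepsilon$ is ever evaluated, we take the square of side $2\varepsilon$ centred there. Assume that this does not happen.

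Enlarge each quarter of the square, about its centre, to side $3r/4$, and let $Q$ be one of the four resulting squares. Call a segment $[x,x']$ in a side of $Q$

- *safe* if the chord $[F(x),F(x')]$ is at distance greater than $\|x-x'\|^2/8$ from $0$;
- *short* if $\|F(x)-F(x')\|\le\varepsilon$.

Suppose that $\partial Q$ has been divided into safe and short segments. The chords form a polygon that avoids $0$. If $\operatorname{dist}(x^*,\partial Q)>\varepsilon$, this polygon has the same winding number about $0$ as $F(\partial Q)$. Indeed, for a safe segment, (7) shows that the linear homotopy from its image to its chord avoids $0$. For a short segment, both the segment and the preimage of its chord lie in $\overline B(x,\varepsilon)$, which does not contain $x^*$.

The zero lies inside one of the four squares at distance at least $r/8$ from its boundary. So some polygon has nonzero winding number. Conversely, whenever a polygon has nonzero winding number, $x^*$ is within $\varepsilon$ of its square. This gives a new square of side $3r/4+2\varepsilon=0.85r$.

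It remains to divide a side cheaply. Tile the image plane by squares of diameter $\varepsilon$. At first the whole side is unfinished. At stage $i\ge1$, put $\tau=2^{-i}r$, bisect each unfinished segment, and declare the safe halves finished. In each remaining half, mark the point $m$ that corresponds to the point of its chord nearest to $0$, and evaluate $F$ there. By (7),

$$\varepsilon<\|F(m)\|\le\tau^2/4. \tag{16}$$

Scan these marks in order. For the first mark $m$, find the last mark $m'$ whose image lies in the same tile. If $m'\ne m$, replace everything between them by the single segment $[m,m']$, which is short and hence finished. Continue from the mark after $m'$.

The scan does not increase the number of unfinished segments. It uses each tile at most once, and each use leaves at most two of them. By (16), their number after stage $i$ is

$$O\big(\min\{r/\tau,\ \tau^4/r^2\}\big),$$

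and none remains once $\tau^2\le4\varepsilon$. The two terms agree at $\tau=r^{3/5}$, so the sum over all stages is $O(r^{2/5})$.

Summing over the successive squares, we obtain with $O(h^{2/5})$ values a point within $1/4$ of $x^*$. The Newton step from it has length less than $1$ and gives residual at most $1/2$. $\square$

## 4. Examples

Three families of systems show that (3) cannot be replaced by (2) in Theorem 2.1, that the exponent of that theorem is optimal for $d=2$, and that a power of $h$ is needed even under (4).

**Theorem 4.1.** *There is $c>0$ such that the following holds for every $d\ge2$, all sufficiently large $h$, and each of the hypotheses (2), (3), (4). For suitable $a,K,\beta$ with $a^2K\beta=h$, consider the maps that satisfy (1), that hypothesis, and $\|F(x_0)\|\le\beta$. If a randomized method reaches (5) with probability at least $1/2$ on each of them, then on some of them its expected number of evaluations is at least*

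$$\frac{c\,h}{\ln^2h},\qquad\frac{c\,h^{1/2}}{\ln^2h},\qquad\fr\!ac{c\,h^{1/4}}{\ln^3h},$$

*respectively.*

We hide the solution near a random curve. The curve is built as in the work on unpredictable paths [4, 8], whose use for planar lower bounds is due to Bubeck and Mikulincer [5]. The resampling argument follows an idea of Aaronson [1].

Let $n\ge4$ and $m=\lceil\log_2n\rceil+1$. Let the variables $U_{l,k}$ be independent and uniform on $[-1/2,1/2]$. Fix a smooth function $\omega$ with $0\le\omega'\le2$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$\gamma(s)=\sum_{i=1}^n\xi_i\,\omega(s-i),\qquad\xi_i=\frac1m\sum_{l=0}^{m-1}U_{l,\lfloor i/2^l\rfloor}.$$

Then $|\gamma'|\le1$, $\gamma''=O(1)$, and $\gamma=0$ on $(-\infty,1]$. For a point $(s,z)$ of the plane write $u=z-\gamma(s)$, and let $T_\gamma$ be the tube $|u|\le1$.

**Lemma 4.2.** *Suppose that the maps $F_\gamma$ agree outside $T_\gamma$ with one fixed map, and that, for each $t\ge1$, the restriction of $F_\gamma$ to $\{s<t\}$ depends only on $\gamma|_{(-\infty,t]}$. A method that returns a point of $T_\gamma\cap\{s\ge n/2\}$ with probability at least $1/2$ makes $\Omega(n/\ln^2n)$ evaluations on average.*

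**Proof.** Count the output as a last query. For an integer $1\le t\le n/2$, obtain $\tilde\gamma$ by resampling every $U_{l,k}$ with $k2^l\ge t$. The two curves agree on $(-\infty,t]$, and their joint law is symmetric.

Run the method on both maps with the same random seed. The runs coincide up to and including the first query in $(T_\gamma\cup T_{\tilde\gamma})\cap\{s\ge t\}$. Such a query exists with probability at least $1/2$. By symmetry, with probability at least $1/4$ the run on $F_\gamma$ queries a point of $T_{\tilde\gamma}\cap\{s\ge t\}$.

Now condition on $\gamma$ and the seed, which fixes that run. For a query $(s,z)$ with $s\ge t$, put $e=\min\{\lfloor s\rfloor,n\}-t$. If $e\ge1$, the integers $t,\dots,t+e-1$ contain a block $\{k2^l,\dots,(k+1)2^l-1\}$ with $2^l>(e+1)/4$. The resampled variable $U_{l,k}$ has coefficient $2^l/m$ in $\tilde\gamma(s)$. So the query lies in $T_{\tilde\gamma}$ with probability at most $8m/(e+1)$, a bound that also holds for $e=0$.

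Summing over the queries and over $t$, we find that the expected number of queries is at least $\lfloor n/2\rfloor/(32m(1+\ln n))$. $\square$

**Proof of Theorem 4.1.** We take $d=2$ and $x_0=(0,0)$. For larger $d$, append the remaining coordinates as components of $F$.

Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ for $|u|\le1/3$ and to $0$ for $|u|\ge2/3$. Fix also a smooth $\zeta$ with $0\le\zeta'\le1$, such that $\zeta(s)=s$ on $[-3,3]$ and $\zeta'=0$ outside $[-4,4]$. In each example we take $a\ge2$ and $K\ge2$.

*Hypothesis (2).* Choose a smooth $\psi_0$ with $\psi_0(u)=u$ near $0$ and $\psi_0(u)=1$ for $|u|\ge1$. Put

$$F_\gamma(s,z)=(s-n,\ \psi_0(u)).$$

The Newton path is the graph of $\gamma$ over $[0,n]$. We may take $a=2$, $K=O(1)$ and $\beta=n$, so $a^2K\beta=O(n)$. Condition (5) forces $|u|<1$ and $s\ge n/2$.

*Hypothesis (3).* Choose a smooth $\psi$ with $\psi(u)=6u$ for $|u|\le1/3$, with $|\psi(u)|\ge2$ for $1/3\le|u|\le2/3$, and with $\psi(u)=0$ for $|u|\ge1$. Put

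$$F_\gamma(s,z)=\big(2+\chi(u)(\zeta(s/n)-3),\ \psi(u)\big).$$

Outside the tube this map equals $(2,0)$, and $F_\gamma(x_0)=(-1,0)$. If $\|F_\gamma\|\le1$, then $|u|\le1/6$ and $0\le s\le2n$. Near such a point $F_\gamma=(s/n-1,\,6u)$. Thus (3) holds with $a=2n$, $K=O(1)$ and $\beta=1$, so $a^2K\beta=O(n^2)$. Again (5) forces $|u|<1$ and $s\ge n/2$.

*Hypothesis (4).* Put

$$v=s-\big(1-n^{-\chi(u)}\big)\,n\,\zeta(s/n),\qquad F_\gamma(s,z)=(v-1,\ u+\gamma(v)).$$

Outside the tube this map equals $(s-1,z)$. Since $v\le\max\{s,0\}$, it depends on $\gamma$ as Lemma 4.2 requires. Regarding $v$ as a function of $(s,u)$, we have

$$\partial_sv\ge n^{-\chi(u)},\qquad\partial_uv=O\big(n^{1-\chi(u)}\ln n\big).$$

The value of $F_\gamma$ determines $v$, $u$, $s$ and $z$ in turn. By these estimates, $F_\gamma$ is a diffeomorphism whose inverse has Lipschitz constant $a=O(n\ln n)$.

The first and second derivatives of $v$ with respect to $(s,z)$ are $O(n\ln n)$ and $O(n\ln^2n)$, respectively. Hence $K=O(n^2\ln^2n)$, and with $\beta=1$ we get $a^2K\beta=O(n^4\ln^4n)$. The zero of $F_\gamma$ is $(n,\gamma(n))$. A point satisfying (5) is within $1/(aK)\le1/4$ of it, and so has $|u|<1$ and $s\ge n/2$.

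Given $h$, choose $n$ to be the integer part of a sufficiently small constant multiple of $h$, $h^{1/2}$ or $h^{1/4}/\ln h$, respectively. Enlarge $K$ until $a^2K\beta=h$. Lemma 4.2 then gives the three bounds $c\,h/\ln^2h$, $c\,h^{1/2}/\ln^2h$ and $c\,h^{1/4}/\ln^3h$. $\square$
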